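\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title[Compactness for the real order total variation]{A short proof of compactness and lower semi-continuity for the real order total variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Liu, Lu and He on the compactness and lower semi-continuity of the Riemann-Liouville total variation $TV^r$ when both the function and the order $r$ vary. Compactness follows by inserting one explicit test function into the definition of $TV^r$. The argument treats all orders and dimensions at once. It also shows that the assumptions of smooth approximability, bounded variation and bounded trace can be dropped.
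\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Total variation has been a standard tool in image reconstruction since the work of Rudin, Osher and Fatemi \cite{ROF}. Its fractional versions, such as the one in \cite{ZC}, add a parameter to the model, namely the order of differentiation. Liu, Lu and He \cite{LLH} proposed a total variation of arbitrary real order as a loss function in learning schemes. To optimize over the order in such a scheme, one must be able to pass to the limit in the image and in the order simultaneously.

We recall their functional. Let $Q:=(0,1)^N$, and let $D_i^s$ be the right-sided Riemann-Liouville derivative of order $s$ in the variable $x_i$ (see Definition \ref{def:JD}). For an integer $k\geq0$, a \emph{$k$-field} is an array $\vp=(\vp_{i\beta})$ of functions in $C_c^\infty(Q)$, indexed by $i\in\{1,\dots,N\}$ and $\beta\in\{1,\dots,N\}^k$. For $s\in[0,1]$ we put
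\begin{equation}\label{eq:A}
A_{k,s}\vp:=c_s\sum_{i,\beta}D_i^s\,\partial_{\beta_1}\cdots\partial_{\beta_k}\vp_{i\beta},
\qquad c_s:=\Big(1-\frac1N\Big)s+\frac1N .
\end{equation}
This is the operator $\operatorname{div}^s[\operatorname{div}^k\vp]$ of \cite{LLH}. Letting the last index vary divides $\vp$ into $N^k$ rows with values in $\R^N$. For $p\in[1,+\infty]$, let $|\vp|^*_{\ell^p}$ be the supremum, over the rows and over $x\in Q$, of their $\ell^{p^*}$-norms, where $1/p+1/p^*=1$.

\begin{define}[{\cite[Definition 3.4]{LLH}}]
Let $r=k+s\geq0$, with $k=\lfloor r\rfloor$ and $s\in[0,1)$. For $u\in L^1(Q)$, set
\begin{equation}\label{eq:TV}
TV^r_{\ell^p}(u):=\sup\Big\{\int_Q u\,A_{k,s}\vp\,dx:\ \vp\text{ is a $k$-field and }|\vp|^*_{\ell^p}\leq1\Big\}.
\end{equation}
The functions for which this quantity is finite form the space $BV^r(Q)$, which does not depend on $p$. Its norm is $\norm{u}_{BV^r(Q)}:=\norm{u}_{L^1(Q)}+TV^r_{\ell^2}(u)$.
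\end{define}

Our purpose is to give a short proof of the main theorem of \cite{LLH}, in the following stronger form.

\begin{theorem}[see Section \ref{sec:orders}]\label{thm:main}
Let $r_n>0$ and $p_n\in[1,+\infty]$ satisfy $r_n\to r\in[0,+\infty)$ and $p_n\to p\in[1,+\infty]$. Suppose that, for some $q\in(1,+\infty]$,
\[
\sup_n\Big\{\norm{u_n}_{L^q(Q)}+TV^{r_n}_{\ell^{p_n}}(u_n)\Big\}<+\infty .
\]
Then there are $u\in BV^r(Q)$ and a sub-sequence along which the following hold.
\begin{enumerate}[1.]
\item We have $u_n\rightharpoonup u$ weakly in $L^q(Q)$ (weakly$^*$ if $q=+\infty$), and
\[
\liminf_{n\to\infty}TV^{r_n}_{\ell^{p_n}}(u_n)\geq TV^r_{\ell^p}(u).
\]
\item If $r>0$, then $u_n\to u$ strongly in $L^1(Q)$.
\end{enumerate}
\end{theorem}

In \cite[Theorems 1.4 and 4.12]{LLH}, Statement 2 has three more hypotheses: $u_n\in BV(Q)$, the traces of $u_n$ are uniformly bounded, and $u_n$ is a strict limit of smooth functions, that is, $u_n\in SV^{r_n}(Q)$. The same hypotheses appear in the other principal result of that paper, \cite[Theorem 1.3]{LLH}, which concerns a fixed order in $(0,1)$ and assumes no $L^q$ bound. One further estimate gives that result too, for every positive order.

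\begin{theorem}[see Section \ref{sec:fixed}]\label{thm:fixed}
Let $r>0$. Every bounded sequence in $BV^r(Q)$ has a sub-sequence converging strongly in $L^1(Q)$ to an element of $BV^r(Q)$.
\end{theorem}

The proof in \cite{LLH}, an earlier version of which appears in \cite{LL}, passes to one dimension by smooth approximation and slicing. It treats orders below one by a fractional mean value formula and a comparison between orders. Higher orders are reduced to these by an interpolation inequality, obtained by contradiction from a representation theorem of \cite{IW}. The constant in that inequality must then be made uniform, and orders decreasing to an integer need a separate compactness argument.

None of these steps is used here. To estimate $\int_Qu\psi\,dx$, we would like to test with the right-sided fractional integral $F$ of $\psi$, since $D_i^rF=\psi$. The only obstacle is that $F$ does not vanish near the face $\{x_i=0\}$, so we cut it off there. If $\psi$ is supported away from that face, the part removed involves only the smooth portion of the kernel, and $\norm{u}_{L^1(Q)}$ controls its contribution. Choosing $\psi$ to be a finite difference yields a translation estimate that is uniform in the order, also across the integers.

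Several ingredients come from earlier work. Deriving a translation estimate from the $L^1$ modulus of continuity of a kernel is classical. Comi and Stefani \cite[Proposition 3.14 and Theorem 3.16]{CS} prove compactness in this way for the Riesz fractional variation on $\R^N$, where there is no boundary. On an interval, representation formulas and embeddings for Riemann-Liouville spaces are studied in \cite{IW,BLNT,CC,LT}, with compactness results in \cite{IW,LT}. Our boundary estimate, Proposition \ref{prop:boundary}, can be viewed as a dual form of those representation formulas. The Kolmogorov-Riesz criterion is also the compactness tool in \cite{LLH}, and our proof of lower semi-continuity is the usual duality argument, as in \cite[Proposition 4.7]{LLH}.

Section \ref{sec:prelim} records the elementary fractional calculus that we need, and Section \ref{sec:space} proves the translation estimate. Section \ref{sec:analytic} deduces the two theorems. The proof of Theorem \ref{thm:main} does not use Section \ref{sec:fixed}.

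\section{Preliminaries on fractional integrals and derivatives}\label{sec:prelim}

The facts in this section are standard (see \cite{SKM}), and we include their proofs. We write $a\wedge b:=\min\{a,b\}$ and $\norm{\cdot}_\infty$ for the supremum norm. For $a>0$, let
\[
K_a(z):=\frac{z^{a-1}}{\Gamma(a)}\quad\text{if }z>0,\qquad K_a(z):=0\quad\text{if }z\leq0 .
\]
Recall that $\Gamma\geq1/2$ on $(0,+\infty)$.

\begin{lemma}
Let $a>0$ and $0<h\leq1$, and let $E\subset(-\infty,1]$ be an interval of length $h$. Then
\begin{align}
\int_EK_a\,dz&\leq2h^{a\wedge1},\label{eq:K1}\\
\int_{-\infty}^{1-h}|K_a(z+h)-K_a(z)|\,dz&\leq4h^{a\wedge1}.\label{eq:K2}
\end{align}
\end{lemma}

\begin{proof}
If $a\leq1$, then $\int_EK_a\leq\int_0^hK_a=h^a/\Gamma(a+1)$. If $a\geq1$, then $K_a\leq2$ on $E$. This proves \eqref{eq:K1}. Since $K_a$ is monotone on $(0,+\infty)$, the left side of \eqref{eq:K2} equals
\[
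\int_0^hK_a+\Big|\int_{1-h}^1K_a-\int_0^hK_a\Big|,
\]
and each of these two terms is at most $2h^{a\wedge1}$ by \eqref{eq:K1}.
\end{proof}

We work in the first coordinate and write $x=(t,y)\in\R\times\R^{N-1}$. By symmetry, everything applies to the other coordinates. Let $\E$ be the space of smooth functions on $\{t\geq0\}$ whose support is a compact subset of $[0,1)\times(0,1)^{N-1}$. Thus a function in $\E$ vanishes near every face of $Q$ except possibly $\{t=0\}$.

\begin{define}\label{def:JD}
For $F\in\E$, the right-sided Riemann-Liouville integrals are $J^0F:=F$ and
\[
J^aF(t,y):=\int_0^1K_a(z-t)F(z,y)\,dz=\int_0^1K_a(z)F(t+z,y)\,dz,\qquad a>0.
\]
The right-sided derivative of order $a\geq0$ is $D^a=D_1^a:=(-\partial_t)^{\lfloor a\rfloor+1}J^{\lfloor a\rfloor+1-a}$.
\end{define}

The second integral shows that $J^a$ maps $\E$ into $\E$ and commutes with $\partial_t$. Euler's Beta integral $K_a*K_b=K_{a+b}$ gives $J^aJ^b=J^{a+b}$, and $-\partial_tJ^1$ is the identity. Consequently,
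\begin{equation}\label{eq:D}
D^a=J^{m-a}(-\partial_t)^m\qquad\text{for every integer }m\geq a.
\end{equation}
In particular, $D^0$ is the identity and $D^1=-\partial_t$.

\begin{lemma}\label{lem:D}
Let $F\in\E$ and $a\geq0$.
\begin{enumerate}[1.]
\item We have $D^aJ^aF=F$, and $D^a(-\partial_t)^kF=D^{a+k}F$ for every integer $k\geq0$.
\item We have $\norm{D^aF}_\infty\leq2\norm{\partial_t^mF}_\infty$ for every integer $m\geq a$. If $F$ vanishes on $\{t\geq\e\}$, so does $D^aF$.
\item The map $a\mapsto D^aF$ is continuous on $[0,+\infty)$ in the supremum norm.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement 1 follows from \eqref{eq:D} and the identities preceding it. Statement 2 follows from \eqref{eq:D}, because $\int_0^1K_b\leq2$ for all $b>0$ and $J^b$ integrates only to the right of $t$. For Statement 3, fix an integer $m>a$. By dominated convergence,
\[
\norm{D^bF-D^aF}_\infty\leq\norm{K_{m-b}-K_{m-a}}_{L^1(0,1)}\norm{\partial_t^mF}_\infty\to0\qquad\text{as }b\to a.\qedhere
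\]
\end{proof}

\section{Functions with bounded real order total variation}\label{sec:space}

\subsection{The underlying Euclidean norm}

We use only three properties of $|\cdot|^*_{\ell^p}$, each immediate from its definition.
\begin{enumerate}
\item[(N1)] If $\phi$ is the only non-zero entry of $\vp$, then $|\vp|^*_{\ell^p}=\norm{\phi}_\infty$.
\item[(N2)] For fixed $\vp$, the map $p\mapsto|\vp|^*_{\ell^p}$ is continuous on $[1,+\infty]$.
\item[(N3)] If $\vp$ is a $k$-field with $k\geq1$, then the $(k-1)$-field $\bar\vp_\beta:=\frac1N\sum_i\vp_{i\beta}$ satisfies $|\bar\vp|^*_{\ell^p}\leq|\vp|^*_{\ell^p}$.
\end{enumerate}

Let $r=k+s$ and $\phi\in C_c^\infty(Q)$. For the $k$-field whose only non-zero entry is $\vp_{1\cdots1}=\phi$, Lemma \ref{lem:D} gives $A_{k,s}\vp=(-1)^kc_sD^r\phi$. Since $c_s\geq1/N$, property (N1) yields
\begin{equation}\label{eq:test}
\Big|\int_Qu\,D^r\phi\,dx\Big|\leq N\,TV^r_{\ell^p}(u)\norm{\phi}_\infty\qquad\text{for all }u\in BV^r(Q).
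\end{equation}
This is the only information about the total variation that our compactness estimates need.

\subsection{A translation estimate for a fixed order}

In this subsection $m$ is a positive integer, $0<r\leq m$, $p\in[1,+\infty]$ and $u\in BV^r(Q)$. We extend functions on $Q$ by zero to $\R^N$, and write
\[
\tau_\xi u:=u(\cdot+\xi),\qquad S_\delta:=\{x\in Q:\operatorname{dist}(x,\partial Q)<\delta\}.
\]

\begin{proposition}[translation estimate]\label{prop:translation}
For $0<h<\delta<1/4$ and $i=1,\dots,N$,
\[
\norm{\tau_{he_i}u-u}_{L^1(\R^N)}\leq4Nh^{r\wedge1}\,TV^r_{\ell^p}(u)+C_{m,\delta}\,h\norm{u}_{L^1(Q)}+2\norm{u}_{L^1(S_{2\delta})},
\]
where $C_{m,\delta}$ depends only on $m$ and $\delta$.
\end{proposition}

We first extend \eqref{eq:test} to $\E$. Fix a smooth function $\theta:\R\to[0,1]$ with $\theta=1$ on $(-\infty,1/4]$ and $\theta=0$ on $[1/2,+\infty)$, and put $\theta_\e(t):=\theta(t/\e)$.

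\begin{lemma}\label{lem:cut}
For $F\in\E$ and $0<\e<1$,
\[
\Big|\int_Qu\,D^rF\,dx\Big|\leq N\,TV^r_{\ell^p}(u)\norm{F}_\infty+2\norm{\partial_t^m(\theta_\e F)}_\infty\int_{Q\cap\{t<\e\}}|u|\,dx .
\]
\end{lemma}

\begin{proof}
Write $F=(1-\theta_\e)F+\theta_\e F$. The first term belongs to $C_c^\infty(Q)$, so \eqref{eq:test} applies to it. To the second term apply Statement 2 of Lemma \ref{lem:D}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:translation}]
We may take $i=1$. Let $U:=(\delta,1-\delta)\times(0,1)^{N-1}$. If $x\notin U$, then each of $x$ and $x+he_1$ lies in $S_{2\delta}$ or outside $Q$. Hence $\R^N\setminus U$ contributes at most $2\norm{u}_{L^1(S_{2\delta})}$.

Now let $g\in C_c^\infty(U)$ with $|g|\leq1$. Put $\psi:=\tau_{-he_1}g-g\in C_c^\infty(Q)$ and $F:=J^r\psi\in\E$. Then $D^rF=\psi$, and
\begin{equation}\label{eq:F}
F(t,y)=\int_\delta^{1-\delta}\big[K_r(z-t+h)-K_r(z-t)\big]\,g(z,y)\,dz .
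\end{equation}
By \eqref{eq:K2}, we have $\norm{F}_\infty\leq4h^{r\wedge1}$.

For $0\leq t\leq\delta/2$, both arguments of $K_r$ in \eqref{eq:F} lie in $[\delta/2,1]$. On this interval the derivatives
\[
K_r^{(j)}(z)=\frac{(r-1)\cdots(r-j)}{\Gamma(r)}\,z^{r-1-j},\qquad1\leq j\leq m+1,
\]
are bounded in terms of $m$ and $\delta$ alone. Differentiating \eqref{eq:F} and using the mean value theorem, we find $|\partial_t^jF|\leq C_{m,\delta}h$ for these $t$ and $0\leq j\leq m$. Since $\theta_\delta$ vanishes for $t\geq\delta/2$, the Leibniz rule gives $2\norm{\partial_t^m(\theta_\delta F)}_\infty\leq C_{m,\delta}h$, with a larger constant. Lemma \ref{lem:cut} with $\e=\delta$ now yields
\[
\int_U(\tau_{he_1}u-u)\,g\,dx=\int_Qu\,D^rF\,dx\leq4Nh^{r\wedge1}\,TV^r_{\ell^p}(u)+C_{m,\delta}\,h\norm{u}_{L^1(Q)} .
\]
The supremum of the left side over $g$ is $\norm{\tau_{he_1}u-u}_{L^1(U)}$, which completes the proof.
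\end{proof}

\section{Analytic properties of the space $BV^r(Q)$}\label{sec:analytic}

We use the Kolmogorov-Riesz criterion in the following form.

\begin{theorem}[{\cite[Theorem 4.26]{Brezis}}]\label{thm:KR}
Let $\{u_n\}$ be bounded in $L^1(\R^N)$, and suppose that $\sup_n\norm{\tau_\xi u_n-u_n}_{L^1(\R^N)}\to0$ as $\xi\to0$. Then the restrictions of the $u_n$ to $Q$ form a relatively compact subset of $L^1(Q)$.
\end{theorem}

\begin{corollary}\label{cor:compact}
Let $r_n>0$ with $r_n\to r\in(0,+\infty)$, and let $p_n\in[1,+\infty]$. Suppose that $\norm{u_n}_{L^1(Q)}+TV^{r_n}_{\ell^{p_n}}(u_n)$ is bounded and that
\begin{equation}\label{eq:tight}
\lim_{\delta\to0}\,\sup_n\norm{u_n}_{L^1(S_\delta)}=0 .
\end{equation}
Then $\{u_n\}$ is relatively compact in $L^1(Q)$.
\end{corollary}

\begin{proof}
Choose $a>0$ and an integer $m$ with $a\leq r_n\leq m$ for all $n$. For each $i$ and each $\delta\in(0,1/4)$, Proposition \ref{prop:translation} gives
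\[
\limsup_{h\searrow0}\,\sup_n\norm{\tau_{he_i}u_n-u_n}_{L^1(\R^N)}\leq2\sup_n\norm{u_n}_{L^1(S_{2\delta})} .
\]
By \eqref{eq:tight}, the left side is zero. Since
\[
\norm{\tau_\xi u_n-u_n}_{L^1(\R^N)}\leq\sum_{i=1}^N\norm{\tau_{|\xi_i|e_i}u_n-u_n}_{L^1(\R^N)},
\]
Theorem \ref{thm:KR} applies.
\end{proof}

\subsection{Compact embedding for a fixed order}\label{sec:fixed}

Under an $L^q$ bound with $q>1$, condition \eqref{eq:tight} follows from H\"older's inequality. Theorem \ref{thm:fixed} has no such bound, and we use the next estimate instead.

\begin{proposition}[boundary estimate]\label{prop:boundary}
Let $r>0$, $m:=\lceil r\rceil$ and $\sigma:=r-m+1\in(0,1]$. There is a constant $C=C(N,m)$ such that
\[
\norm{u}_{L^1(S_\delta)}\leq C\delta^\sigma\norm{u}_{BV^r(Q)}\qquad\text{for all }u\in BV^r(Q)\text{ and }0<\delta<1/2 .
\]
\end{proposition}

\begin{proof}
By symmetry, it suffices to estimate $u$ on $V:=\{(t,y)\in Q:t<\delta\text{ or }t>1-\delta\}$. Let $\psi\in C_c^\infty(V)$ with $|\psi|\leq1$, and put $F:=J^r\psi$. For $0\leq j<m$ we have $(-\partial_t)^jF=J^{r-j}\psi$ and $r-j\geq\sigma$. Applying \eqref{eq:K1} to two intervals of length $\delta$ gives $\|\partial_t^jF\|_\infty\leq4\delta^\sigma$. Define $P,G\in\E$ by
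\[
P(t,y):=\theta(t)\sum_{j=0}^{m-1}\partial_t^jF(0,y)\frac{t^j}{j!},\qquad G:=F-P .
\]
Then $\norm{G}_\infty+\norm{\partial_t^mP}_\infty\leq C\delta^\sigma$.

Since $\partial_t^jG(0,y)=0$ for $j<m$, Taylor's formula gives $|\partial_t^jG(t,y)|\leq t^{m-j}\norm{\partial_t^mG}_\infty$ for $0\leq j\leq m$. By the Leibniz rule, $\norm{\partial_t^m(\theta_\e G)}_\infty$ therefore stays bounded as $\e\to0$. Thus, when Lemma \ref{lem:cut} is applied to $G$, its last term tends to zero with $\e$. Writing $\psi=D^rG+D^rP$ and applying Statement 2 of Lemma \ref{lem:D} to $P$, we obtain
\[
\Big|\int_Qu\psi\,dx\Big|\leq N\,TV^r_{\ell^2}(u)\norm{G}_\infty+2\norm{\partial_t^mP}_\infty\norm{u}_{L^1(Q)}\leq C\delta^\sigma\norm{u}_{BV^r(Q)} .
\]
It remains to take the supremum over $\psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Proposition \ref{prop:boundary} gives \eqref{eq:tight}, so Corollary \ref{cor:compact} provides a sub-sequence converging in $L^1(Q)$. The limit belongs to $BV^r(Q)$, because \eqref{eq:TV} is a supremum of continuous linear functionals on $L^1(Q)$.
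\end{proof}

\subsection{Lower semi-continuity and compactness for sequences of orders}\label{sec:orders}

\begin{proposition}\label{prop:lsc}
Let $r_n\to r$ in $[0,+\infty)$, $p_n\to p$ in $[1,+\infty]$, and $u_n\rightharpoonup u$ weakly in $L^1(Q)$. Then
\[
\liminf_{n\to\infty}TV^{r_n}_{\ell^{p_n}}(u_n)\geq TV^r_{\ell^p}(u).
\]
\end{proposition}

\begin{proof}
Split $r=k+s$ and $r_n=k_n+s_n$ into integer and fractional parts. Pass to a sub-sequence that realizes the lower limit and on which $k_n$ equals a constant $l$. Given a $k$-field $\vp$ with $|\vp|^*_{\ell^p}<1$, we define an $l$-field $\zeta$ according to the two possible cases.
\begin{enumerate}[1.]
\item If $l=k$, then $s_n\to s$, and we take $\zeta:=\vp$.
\item If $l=k-1$, then $s_n\to1$ and $s=0$, and we take $\zeta:=-\bar\vp$. By \eqref{eq:A}, we have $A_{k-1,1}\zeta=A_{k,0}\vp$.
\end{enumerate}
In both cases $A_{l,s_n}\zeta\to A_{k,s}\vp$ uniformly on $Q$, by Statement 3 of Lemma \ref{lem:D}. Moreover $|\zeta|^*_{\ell^{p_n}}\leq1$ for large $n$, by (N2) and (N3). As $\{u_n\}$ converges weakly and is hence bounded in $L^1(Q)$,
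\[
\int_Qu\,A_{k,s}\vp\,dx=\lim_{n\to\infty}\int_Qu_n\,A_{l,s_n}\zeta\,dx\leq\liminf_{n\to\infty}TV^{r_n}_{\ell^{p_n}}(u_n).
\]
The supremum of the left side over $\vp$ is $TV^r_{\ell^p}(u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
A sub-sequence converges to some $u$ weakly in $L^q(Q)$ (weakly$^*$ if $q=+\infty$), and hence weakly in $L^1(Q)$. Proposition \ref{prop:lsc} gives Statement 1 and shows that $u\in BV^r(Q)$.

By H\"older's inequality, $\norm{u_n}_{L^1(S_\delta)}\leq(2N\delta)^{1-1/q}\norm{u_n}_{L^q(Q)}$, so \eqref{eq:tight} holds. If $r>0$, Corollary \ref{cor:compact} shows that the sub-sequence is relatively compact in $L^1(Q)$. Its only possible limit point is $u$, and Statement 2 follows.
\end{proof}

We end with two remarks on the statement. Neither is used in the proofs.

\begin{remark}[integer orders]
For an integer $k\geq1$ we have $A_{k,0}\vp=\operatorname{div}^k\bar\vp$. The map $\vp\mapsto\bar\vp$ sends the unit ball onto the unit ball, as one sees from (N3) and from fields independent of the index $i$. Hence \eqref{eq:TV} agrees with the usual $k$-th order total variation of \cite[Definition 3.1]{LLH}.

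At order zero, \eqref{eq:TV} gives $TV^0_{\ell^p}(u)=N^{1/p-1}\norm{u}_{L^1(Q)}$, which is the $L^1$ norm when $p=1$ or $N=1$. Statement 1 would fail with any larger factor. Indeed, for $u\in C_c^\infty(Q)$, integration by parts gives $TV^s_{\ell^p}(u)\leq c_s\int_Q|\nabla^s_Lu|_{\ell^p}\,dx$, where $\nabla_L^su$ is the vector of left-sided derivatives. By Lemma \ref{lem:D} and a reflection, the right side tends to $N^{1/p-1}\norm{u}_{L^1(Q)}$ as $s\to0$.

One may prefer to define $|\vp|^*_{\ell^p}$ through the $\ell^{p^*}$-norm of all entries together. Properties (N1)--(N3) still hold, so both theorems hold for the resulting functional \eqref{eq:TV}. At every integer order it then equals $N^{1/p-1}$ times the usual one.
\end{remark}

\begin{remark}[the exponent $q$]
In Statement 2 of Theorem \ref{thm:main}, an $L^1$ bound would not suffice. Let $N=1$, $0<s<1$ and $u_s(t):=st^{s-1}=\Gamma(1+s)K_s(t)$. For $\phi\in C_c^\infty(0,1)$,
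\[
\int_0^1K_s\,D^{1+s}\phi\,dt=(J^sD^{1+s}\phi)(0)=-\phi'(0)=0 .
\]
Thus $TV^{1+s}_{\ell^p}(u_s)=0$ and $\norm{u_s}_{L^1(0,1)}=1$, while $u_s\to0$ pointwise as $s\to0$.
\end{remark}

\end{document}
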